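\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\out}{out}

\begin{document}

\title{Cheapest Rooted Cuts under\\ Lattice-Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streit and Garg showed how to find a min-cut satisfying a lattice-linear predicate. We ask what can be done when no min-cut satisfies it. Consider a directed network with positive integer capacities and min-cut value $\lambda$. Call a cut \emph{rooted} if the head of each cut edge reaches the sink within the sink side. For every lattice-linear predicate, we prove that at most $\binom{\lambda+r}{r}(r+1)^{O(r)}$ of the satisfying rooted cuts of capacity at most $\lambda+r$ are undominated, whatever the size of the network. This extends the boundedness of important separators to arbitrary union-closed constraints, and the order $\lambda^r$ is optimal for each fixed $r$. Given efficient advancement, a cheapest such cut is found deterministically within a polynomial factor of this bound. The problem is thus fixed-parameter tractable in the capacity, whereas without rootedness it is W[2]-hard. As an application, we find a heaviest strongly connected subgraph with at most $k$ out-neighbors in $2^{O(k\log k)}n^{O(1)}$ time, for non-negative weights. This answers a question of Mallek, Schmidt, and Verma.
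\end{abstract}

\section{Introduction}
The min-cuts of a network form a distributive lattice, which can be read off from the residual graph of one max-flow \cite{picard}. Streit and Garg \cite{streit} used this structure to find a min-cut satisfying any \emph{lattice-linear} predicate \cite{chase,garg} with efficient advancement. For cuts, lattice-linearity means that the satisfying sink sides are closed under union. A typical constraint is that once certain vertices are cut off from the sink, another vertex must be cut off too.

Even one such constraint can exclude every min-cut. One then wants the cheapest cut that does satisfy the constraints. This optimization problem is set aside in \cite{streit}, and it is NP-hard. It is natural to ask how its difficulty grows with the \emph{excess} $r$ of the solution over the min-cut value $\lambda$. In a network with $m$ edges and integer capacities, one can guess the at most $r$ residual edges that cross the solution, at the price of a factor $m^{O(r)}$. Can this factor be made independent of the size of the network?

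For arbitrary bipartitions it cannot, unless $\mathrm{FPT}=\mathrm{W[2]}$. However, our hard instances pay for cut edges that lead nowhere. We therefore study \emph{rooted} cuts, in which the head of every cut edge reaches the sink within the sink side. All min-cuts are rooted. So is the set of vertices that still reach the sink after any edge deletion that disconnects the source.

For rooted cuts the answer is yes, for every lattice-linear predicate $B$ with efficient advancement. Call a rooted cut satisfying $B$ \emph{$B$-important} if every other such cut with a larger sink side has a larger capacity. Theorem~\ref{thm:main} shows that there are at most
\[
\binom{\lambda+r}{r}(r+1)^{O(r)}
\]
$B$-important cuts of excess at most $r$, and finds them with polynomial overhead. At $r=0$ this is the problem solved in \cite{streit}. When $B$ is always true, these cuts are essentially the important separators of Marx \cite{marx}. The order $\lambda^r$ is tight for each fixed $r$. We do not determine the best dependence on $r$: for $\lambda=1$, the largest possible count lies between $4^{r-o(r)}$ and $2^{O(r\log r)}$. Table~\ref{tab} summarizes the results.

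The main idea is to learn from failure. An unsuccessful run of the lattice-linear predicate (LLP) algorithm leaves a sequence of forbidden vertices. We convert this sequence into new edges that raise the max-flow without crossing the unknown solution. Whenever our criterion for doing so fails, a sampling step along one flow path makes progress of another kind. Each kind of progress can occur only $O(r)$ times.

\begin{table*}[t]
\centering
\caption{Summary of results. Capacities are positive integers, $\lambda$ is the min-cut value, and $r$ bounds the excess. Running times assume efficient advancement and omit polynomial factors.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabularx}{\textwidth}{|X|l|X|}
\hline
\textbf{Problem} & \textbf{Bound} & \textbf{Comparison}\\
\hline\hline
Number of $B$-important cuts, $B$ lattice-linear (Thm.~\ref{thm:main}) & $\binom{\lambda+r}{r}(r+1)^{O(r)}$ & Can be $\frac{\lambda}{\lambda+2r}\binom{\lambda+2r}{r}\ge\lambda^r/r!$ (Prop.~\ref{prop:lower})\\
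\hline
Cheapest rooted cut satisfying lattice-linear $B$ (Thm.~\ref{thm:main}) & $\binom{\lambda+r}{r}(r+1)^{O(r)}$ time & The case $r=0$ is in \cite{streit}\\
\hline
Out-secluded strongly connected subgraph (Cor.~\ref{cor:strong}) & $2^{O(k\log k)}$ time & Tractability left open in \cite{mallek}\\
\hline
Total-secluded strongly connected subgraph (Cor.~\ref{cor:strong}) & $2^{O(k\log k)}$ time & Triply exponential in \cite{mallek}\\
\hline
\end{tabularx}
\end{table*}

\subsection{Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} gives definitions and examples. The technical sections proceed as follows.
\begin{itemize}
\item Section~\ref{sec:excess} shows that a rooted cut of excess at most $r$ becomes a rooted cut of capacity at most $3r$ in one of at most $\binom{\lambda+r}{r}$ auxiliary networks.
\item Section~\ref{sec:cheapest} states the optimization problem and proves the hardness results. It then solves the problem for bounded capacity, and derives the main theorem and the lower bounds.
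\item Section~\ref{sec:apps} treats edge deletion problems, uniformly directed cuts, and secluded subgraphs.
\end{itemize}

\section{Related Work}\label{sec:related}
Lattice-linear predicates originate with Chase and Garg \cite{chase}, and Garg \cite{garg} developed them into a method for combinatorial optimization. Our Algorithm~\ref{alg:advance} is a sequential form of the LLP algorithm for min-cuts in \cite{streit}.

Without constraints, there are at most $4^p$ important separators of size at most $p$ \cite{marx,chen,cygan}. Razgon introduced their study by excess. He bounded their number by $\sum_{i\le r}\binom{n}{i}$ \cite{razgon1}, and the size of their union in terms of $\lambda$ and $r$ \cite{razgon2}. These results do not solve our problem, because enlarging a solution to an important separator can violate $B$.

Several constrained versions are known. For undirected graphs, Jansen, de Kroon, and W{\l}odarczyk \cite{jansen} handle finitely many forbidden induced subgraphs, and Kenig \cite{kenig} bounds the number of minimal sides that keep given terminals connected. Bla\v{z}ej et al.\ \cite{blazej} handle each fixed hereditary property expressible in counting monadic second-order logic, on nearly Eulerian digraphs. The last two bounds fail in general digraphs. Our theorem concerns a different class of constraints, the union-closed ones. It holds in all digraphs, and the bound does not depend on the constraint.

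The closest technique is the flow-augmentation of Kim, Kratsch, Pilipczuk, and Wahlstr\"om \cite{kim}. It turns an inclusion-minimal cut-set of size $p$ into a minimum one with probability $2^{-O(p^4\log p)}$, after which an LLP algorithm can be applied. But constraints can force us to cut edges that play no part in separating the source from the sink. The cut-sets of rooted cuts are, up to reversing all edges, the \emph{star cuts} of \cite{kim}, and for these flow-augmentation only promises that a subset of the cut-set becomes minimum. The extension by Anand, Saranurak, and Wang \cite{anand} also concerns minimal cut-sets; there, ``rooted'' means that the sink is unspecified.

We borrow two ideas from \cite{kim}: raising the flow with edges that avoid an unknown solution, and tracking residual reachability along flow paths. We also use random separation \cite{cai} and hashing modulo small primes \cite{fks}. Our proofs do not rely on the flow-augmentation theorem.

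\section{Preliminaries}\label{sec:prelim}
We write $X+y$ for $X\cup\{y\}$ and $X-y$ for $X\setminus\{y\}$. An edge \emph{enters} a set if its head is inside and its tail is outside. Every vertex reaches itself.

\subsection{Cuts and Flows}
A \emph{network} $G$ is a directed graph on a vertex set $V$, with positive integer capacities and distinct vertices $s$ and $t$. Parallel edges, edges into $s$, and edges out of $t$ are allowed. It has $n$ vertices and at most $m$ edges, where we take $m\ge n$. Arithmetic on capacities has unit cost.

We identify a \emph{cut} with its sink side, a set $T$ with $t\in T$ and $s\notin T$. Its capacity $c_G(T)$ is the total capacity of the edges entering $T$. The least capacity of a cut is $\lambda(G)$, or just $\lambda$ for the input network. The \emph{excess} of $T$ is $c_G(T)-\lambda(G)$.

The residual network $G_f$ of a flow $f$ contains each unsaturated edge with its unused capacity, and the reverse of each edge that carries flow, with capacity equal to that flow. For every cut $T$,
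\begin{equation}\label{eq:residual}
c_{G_f}(T)=c_G(T)-|f|,
\end{equation}
where $|f|$ is the value of $f$. A vertex set is \emph{closed} in $G_f$ if no edge of $G_f$ enters it. By \eqref{eq:residual}, if $f$ is a max-flow then the min-cuts are exactly the closed cuts.

We always take a max-flow to be a positive integer combination of simple $s$-$t$ paths, its \emph{flow paths}. Standard flow decomposition converts an integral max-flow to this form in $O(nm)$ time, with at most $\min\{\lambda,m\}$ paths. We use two facts repeatedly. Every saturated edge lies on a flow path. Also, every vertex of a flow path reaches all earlier vertices of that path in $G_f$, by following the path backward.

\subsection{Lattice-Linearity and Rooted Cuts}
As in \cite{streit}, cuts are ordered by their source sides, so the meet of two cuts is the union of their sink sides. A predicate $B$ is \emph{lattice-linear} if its satisfying cuts are closed under union, and \emph{dual lattice-linear} if they are closed under intersection.

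A vertex $y\in T$ is \emph{forbidden} in $T$ if no cut $T'\subseteq T$ containing $y$ satisfies $B$. We allow $y=t$, which says that no cut inside $T$ satisfies $B$. A predicate is lattice-linear exactly when every cut that violates it has a forbidden vertex \cite{chase,garg}. An \emph{advancement procedure} takes a cut and either confirms $B$ or returns one forbidden vertex. We write $\tau_B$ for its running time, and advancement is \emph{efficient} if $\tau_B$ is polynomial. This is our only access to $B$. A conjunction of lattice-linear predicates is lattice-linear, and is advanced by calling the procedures of its conjuncts.

\begin{definition}
An \emph{entry} of a cut $T$ is the head of an edge entering $T$. The cut is \emph{rooted} in $G$ if every entry reaches $t$ in the induced subgraph $G[T]$.
\end{definition}

Every min-cut is rooted, since each edge entering it lies on a flow path that never leaves it again.

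\begin{lemma}\label{lem:rooted}
Being rooted in $G$ is a lattice-linear predicate with advancement in $O(m)$ time.
\end{lemma}
\begin{proof}
Suppose an entry $v$ of $T$ does not reach $t$ in $G[T]$. In every cut $T'\subseteq T$ containing $v$, it is still an entry and still does not reach $t$. So $v$ is forbidden. One graph search finds such a vertex if there is one.
\end{proof}

\begin{definition}
A cut $T'$ \emph{dominates} $T$ if $T'\supseteq T$ and $c_G(T')\le c_G(T)$. A rooted cut satisfying $B$ is \emph{$B$-important} if no other rooted cut satisfying $B$ dominates it.
\end{definition}

Every rooted cut satisfying $B$ is dominated by a $B$-important one, so it suffices to search among these.

\begin{example}[Implications]
The implicational cuts of \cite{streit} are those obeying a rule ``if $Z\cap T=\varnothing$ then $u\notin T$.'' When the rule fails, $u$ is forbidden. Any conjunction of such rules is therefore lattice-linear.
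\end{example}

\begin{example}[Quality of Service]\label{ex:service}
Require that every $v\in T-t$ has, within $G[T]$, a path to $t$ of length at most a given $\ell_v$, and also a given number $j_v$ of edge-disjoint paths to $t$. A vertex that fails this requirement also fails it in every smaller sink side containing it. So it is forbidden, and it can be found in polynomial time.
\end{example}

\section{Excess Reduces to Capacity}\label{sec:excess}
Fix a max-flow $f$ of $G$ with flow paths $P_1,\dots,P_q$. By \eqref{eq:residual}, a cut of excess $r$ has capacity $r$ in $G_f$. It need not stay rooted there, since the saturated edges have disappeared. We show that restoring only $r$ of the flow paths repairs this.

For $\Lambda\subseteq\{1,\dots,q\}$, subtract \emph{half} a unit of flow from $f$ along each $P_a$ with $a\in\Lambda$. Let $G_\Lambda$ be the residual network of the resulting flow, with all capacities doubled. Its capacities are positive integers. Its edges are those of $G_f$ together with those of the paths $P_a$, $a\in\Lambda$. (Subtracting a whole unit could remove edges of $G_f$.) By \eqref{eq:residual}, every cut $T$ has
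\begin{equation}\label{eq:shift}
c_{G_\Lambda}(T)=2\bigl(c_G(T)-\lambda\bigr)+|\Lambda|.
\end{equation}

\begin{theorem}\label{thm:excess}
Let $T$ be a rooted cut of $G$ with excess at most $r$. Then $T$ is rooted in $G_\Lambda$ for some $\Lambda$ of size $\min\{q,r\}$.
\end{theorem}
\begin{proof}
Let $A$ be the set of heads of the edges of $G_f$ that enter $T$. By \eqref{eq:residual}, $|A|\le r$. A \emph{segment} is a maximal subpath of a flow path inside $T$. The last vertex of a segment lies in $A+t$, and it reaches the whole segment in $G_f[T]$. The first vertex of a segment is an entry of $T$ in $G$, because $s\notin T$.

Let $Y_\Lambda$ be the set of vertices that reach $t$ in $G_\Lambda[T]$. It grows with $\Lambda$. If $A\subseteq Y_\Lambda$, then $T$ is rooted in $G_\Lambda$. Indeed, any entry in $G_\Lambda$ outside $A$ starts a segment of some $P_a$ with $a\in\Lambda$, and this segment leads to $A+t$. So it suffices to show that whenever $A\not\subseteq Y_\Lambda$, adding one index to $\Lambda$ brings a new vertex of $A$ into $Y_\Lambda$. Starting from $\Lambda=\varnothing$, we then need at most $r$ additions, and can pad $\Lambda$ to the stated size.

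Let $h\in A\setminus Y_\Lambda$. Either $h$ is an entry of $T$ in $G$, or $h$ is the last vertex of a segment and so reaches such an entry in $G_f[T]$. Since $T$ is rooted in $G$, there is a path $Q$ from $h$ to $t$ inside $T$ made of edges of $G$ and $G_f$. Each edge of $Q$ that is missing from $G_f$ is saturated, and hence lies on a segment.

Call a segment \emph{anchored} if its last vertex is in $Y_\Lambda$. Let $w$ be the first vertex of $Q$ that lies in $Y_\Lambda$ or on an anchored segment. We claim that some $h'\in A\setminus Y_\Lambda$ reaches $w$ in $G_f[T]$. If all edges of $Q$ before $w$ belong to $G_f$, take $h'=h$. Otherwise, let $(u,v)$ be the last one that does not. It lies on a segment, which is not anchored because $u$ precedes $w$. The last vertex $h'$ of this segment is then in $A\setminus Y_\Lambda$. It reaches $v$, and hence $w$, in $G_f[T]$. This proves the claim.

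As $h'\notin Y_\Lambda$, the claim gives $w\notin Y_\Lambda$. So $w$ lies on an anchored segment of some $P_a$. Then $w$, and with it $h'$, belongs to $Y_{\Lambda+a}$.
\end{proof}

\section{Cheapest Constraint Satisfying Cuts}\label{sec:cheapest}
We now turn to the \emph{constraint satisfying rooted cut} problem.
\begin{quote}
\textbf{Instance:} A network $G$, a lattice-linear predicate $B$ with efficient advancement, and an integer $p\ge\lambda$.

\textbf{Question:} Does some rooted cut of capacity at most $p$ satisfy $B$?
\end{quote}
We will show that it is fixed-parameter tractable in $p$. First we check that three natural variations are not, unless $\mathrm{FPT}=\mathrm{W[2]}$. The network below is adapted from the hardness proof in \cite{streit}.

\begin{proposition}\label{prop:hard}
The problem is NP-hard. Moreover, it is W[2]-hard
\begin{enumerate}
\item with parameter $p-\lambda$;
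\item with parameter $p$, if the cut need not be rooted;
\item with parameter $p$, if $B$ is dual lattice-linear instead.
\end{enumerate}
\end{proposition}
\begin{proof}
Hitting Set asks whether at most $k$ elements of a universe $\Omega$ can meet every set of a given family $\mathcal{S}$. It is NP-hard, and W[2]-hard with parameter $k$ \cite{cygan}. For each $u\in\Omega$, create an edge $(s,u)$ of capacity $\alpha$ and an edge $(u,t)$ of capacity $\beta$, omitting edges of capacity zero. Then
\[
c_G(T)=\alpha\,|\Omega\cap T|+\beta\,|\Omega\setminus T|.
\]

Let $B(T)$ say that $T$ meets every set of $\mathcal{S}$. When this fails, $t$ is forbidden. With $(\alpha,\beta)=(2,1)$, every cut is rooted and has excess $|\Omega\cap T|$. This gives NP-hardness and item~1. With $(\alpha,\beta)=(1,0)$, the capacity is $|\Omega\cap T|$, giving item~2.

For item~3, take $(\alpha,\beta)=(0,1)$ and let $B(T)$ say that $\Omega\setminus T$ meets every set of $\mathcal{S}$. This predicate is closed under intersection, and every cut is rooted with capacity $|\Omega\setminus T|$.
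\end{proof}

\subsection{Solution by Repeated LLP Runs}\label{sec:runs}
Fix a network $G$, a lattice-linear $B$, and an integer $p\ge0$. For the analysis, also fix a rooted cut $T$ that satisfies $B$ and has $c_G(T)\le p$. The algorithm does not know $T$.

A \emph{list} is a sequence $L=(x_1,\dots,x_\ell)$ of distinct vertices with $x_\ell=s$. Its \emph{true prefix} is its longest prefix contained in $T$. Lists let us hold information about $T$ without ever guessing where a true prefix ends, which would cost a factor of $n$.

The algorithm maintains a \emph{state} $(H,\mathcal{L})$. Here $H$ is obtained from $G$ by adding edges, and $\mathcal{L}$ is a collection of lists that includes $(t,s)$. The state is \emph{valid} if no added edge enters $T$. In that case $T$ has the same capacity and the same entries in $H$ as in $G$. Let $X$ be the union of the true prefixes of the lists, so that $t\in X$. Our measure of progress is
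\[
\Phi=\lambda(H)+\bigl|\{\text{entries of $T$ that lie in $X$}\}\bigr|.
\]
In a valid state each term is at most $p$, so $\Phi\le 2p$.

\begin{algorithm}[t]
\caption{An LLP Run over the Min-Cuts}\label{alg:advance}
\DontPrintSemicolon
\KwIn{Network $H$, max-flow $f$, lattice-linear $B$.}
\KwOut{A sequence of vertices from $s$ to $t$. One cut may also be reported.}
$y_0\gets s$\;
\For{$j=0,1,2,\dots$}{
  $W_j\gets$ the vertices not reachable from $\{y_0,\dots,y_j\}$ in $H_f$\;
  \eIf{$t\in W_j$ and $\neg B(W_j)$}{
    $y_{j+1}\gets$ a forbidden vertex of $W_j$\;
  }{
    \lIf{$t\in W_j$}{report $W_j$}
    \Return $(y_0,\dots,y_j,t)$\;
  }
}
\end{algorithm}

\begin{algorithm}[t]
\caption{Cuts of Bounded Capacity}\label{alg:main}
\DontPrintSemicolon
\KwIn{Network $G$, lattice-linear $B$, integer $p\ge0$.}
\KwOut{The cuts reported by Algorithm~\ref{alg:advance}.}
$H\gets G$ and $\mathcal{L}\gets\{(t,s)\}$\;
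\For{$2p+1$ rounds}{
  \lIf{$\lambda(H)>p$}{stop}
  $f\gets$ a max-flow of $H$\;
  $(y_0,\dots,y_d)\gets$ Algorithm~\ref{alg:advance} on $(H,f,B)$\;
  choose $L\in\mathcal{L}$ uniformly and toss a fair coin\;
  \uIf{heads}{
    $\texttt{augment}(L)$\;
  }
  \ElseIf{$f$ has a flow path}{
    choose a flow path $P$ uniformly\;
    put each of $1,\dots,n$ in a new set $I$, independently with probability $1/(p+1)$\;
    $\texttt{extend}(L,P,I)$\;
  }
}
\end{algorithm}

Each round computes a max-flow $f$ of $H$ and calls Algorithm~\ref{alg:advance}. There, $W_j$ is the largest closed set of $H_f$ that avoids $y_0,\dots,y_j$. These sets strictly decrease, so there are at most $n$ iterations. A reported cut is a min-cut of $H$ that satisfies $B$. We write $(y_0,\dots,y_d)$ for the returned sequence, so $y_0=s$ and $y_d=t$.

The round then picks a list $L=(x_1,\dots,x_\ell)$. The \emph{level} of a vertex $v$ is the least $k$ such that $v$ reaches $x_k$ in $H_f$, or $\infty$ if there is none. Since $x_\ell=s$, the source and all vertices on flow paths have finite levels. One of two operations follows.
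\begin{itemize}
\item $\texttt{augment}(L)$: For $j=1,\dots,d$, let $k_j$ be the least level among $y_0,\dots,y_{j-1}$, and add the edge $(x_{k_j},y_j)$ to $H$ with capacity one. Loops are discarded.
\item $\texttt{extend}(L,P,I)$: Given a flow path $P$ and a set $I$ of levels, add a new list to $\mathcal{L}$. It consists of the vertices of $P-s$ whose level is in $I$, read backward along $P$, followed by $s$.
\end{itemize}
Algorithm~\ref{alg:main} makes these choices at random. Neither term of $\Phi$ ever decreases.

Which operation helps depends on the set
\[
M=\{v\in V\mid v\text{ reaches }X\text{ in }H_f\}.
\]
It contains $X$ and is closed in $H_f$. The next two lemmas cover the two possible cases.

\begin{lemma}\label{lem:augment}
Suppose the state is valid and every entry of $T$ lies in $M$. Then either Algorithm~\ref{alg:advance} reports a cut containing $T$, or for some $L\in\mathcal{L}$ the operation $\textup{\texttt{augment}}(L)$ keeps the state valid and increases $\lambda(H)$.
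\end{lemma}
\begin{proof}
The flow increases for every choice of $L$. Indeed, some $y_{j'}$ with $j'<j$ reaches $x_{k_j}$ in $H_f$, and a new edge leads from there to $y_j$. By induction, $s$ reaches every $y_j$ using $H_f$ and the new edges. As $y_d=t$, there is an augmenting path.

Now assume that no cut containing $T$ is reported. Let $i$ be the least index with $y_i\in M$, which exists since $t\in M$. We claim that
\begin{equation}\label{eq:outside}
y_0,\dots,y_i\notin T.
\end{equation}
This is clear if $i=0$. Otherwise $s\notin M$, so $M$ is a closed cut and hence a min-cut of $H$. Since $M$ contains all entries of $T$, every edge of $H$ that enters $M\cup T$ also enters $M$. Thus $M\cup T$ is a min-cut too, and is closed.

Suppose that $j<i$ and $y_0,\dots,y_j\notin T$. These vertices avoid the closed set $M\cup T$, so $M\cup T\subseteq W_j$. In particular $t\in W_j$. By assumption $W_j$ is not reported, so $y_{j+1}$ is forbidden in $W_j$. As $T\subseteq W_j$ satisfies $B$, we get $y_{j+1}\notin T$. This proves \eqref{eq:outside} by induction.

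Since $y_i\in M$, there is a list $L$ such that $y_i$ reaches its true prefix $x_1,\dots,x_K$ in $H_f$. Consider a new edge $(x_{k_j},y_j)$ for this list. If $j\le i$, its head is outside $T$ by \eqref{eq:outside}. If $j>i$, then $k_j\le K$, so its tail is inside $T$. Hence no new edge enters $T$.
\end{proof}

The deductions made after $y_i$ may well be wrong about $T$. The choice of tails is what makes them harmless.

\begin{lemma}\label{lem:extend}
Suppose the state is valid and some entry of $T$ lies outside $M$. Then there are a list $L\in\mathcal{L}$, a flow path $P$, a finite level $k^*$, and a set $D\not\ni k^*$ of at most $p$ finite levels with the following property. If $k^*\in I$ and $D\cap I=\varnothing$, then $\textup{\texttt{extend}}(L,P,I)$ adds a new entry of $T$ to $X$.
\end{lemma}
\begin{proof}
As $T$ is rooted, the given entry has a path in $G[T]$ to $t\in M$. So there is an edge $(u,v)$ with $u\in T\setminus M$ and $v\in T\cap M$. Since $M$ is closed, this edge is saturated and lies on a flow path $P$. Follow $P$ backward from $u$ for as long as it stays in $T$, and let $z$ be the vertex where this ends. Then $z$ is an entry of $T$. Also $z\notin M$, because $u$ reaches $z$ in $H_f$ and $u\notin M$. In particular $z\notin X$.

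Choose $L$ so that $v$ reaches its true prefix $x_1,\dots,x_K$ in $H_f$. All vertices of $P$ from $v$ onward reach $v$, so their levels are at most $K$. Let $k^*$ be the level of $z$. It exceeds $K$ because $z\notin M$.

Let $D$ be the set of those $k\le K$ that are the level of some vertex outside $T$. For $k\in D$, take a path in $H_f$ from such a vertex to $x_k\in T$. Every vertex on it has level exactly $k$: it reaches $x_k$, and if it reached an earlier list vertex then so would the start of the path. The path contains an edge entering $T$. Different levels therefore give different edges of $H_f$ entering $T$, and \eqref{eq:residual} yields $|D|\le c_H(T)\le p$.

Now let $k^*\in I$ and $D\cap I=\varnothing$. The new list contains $z$, and the vertices listed before $z$ come after it on $P$. Those up to $v$ lie in $T$ by the choice of $z$. Those after $v$ have a level that is at most $K$ and not in $D$, so they lie in $T$ as well. Thus $z$ belongs to the true prefix of the new list.
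\end{proof}

\begin{theorem}\label{thm:capacity}
Let $B$ be lattice-linear. Algorithm~\ref{alg:main} reports at most $2p+1$ cuts, each satisfying $B$ and of capacity at most $p$ in $G$. For every rooted cut $T$ satisfying $B$ with $c_G(T)\le p$, it reports a cut dominating $T$ with probability at least
\[
\bigl(11(p+1)^3\bigr)^{-2p}.
\]
A deterministic variant, which also reports only cuts satisfying $B$ of capacity at most $p$, reports a dominating cut for every such $T$ in $(p+1)^{O(p)}n^{o(1)}(m+n\tau_B)$ total time.
\end{theorem}
\begin{proof}
A reported cut $W$ satisfies $B$ and has $c_G(W)\le c_H(W)=\lambda(H)\le p$. If the state is valid, then also $\lambda(H)\le c_G(T)$. In that case $W$ dominates $T$ as soon as it contains $T$.

Consider a round that starts in a valid state and reports no cut containing $T$. By Lemmas~\ref{lem:augment} and~\ref{lem:extend}, some choice leads to a valid state with larger $\Phi$. There are at most $2p+1$ lists and at most $p$ flow paths. The set $I$ meets the condition of Lemma~\ref{lem:extend} with probability at least
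\[
\frac{1}{p+1}\Bigl(1-\frac{1}{p+1}\Bigr)^{p}\ge\frac{1}{e(p+1)}.
\]
So in either case a good choice is made with probability at least $1/(4e(p+1)^3)\ge 1/(11(p+1)^3)$, whatever happened before. Valid states have $0\le\Phi\le 2p$. Hence, after at most $2p$ consecutive good choices, a round must report a cut containing $T$.

For the deterministic variant, let $I$ range over the residue classes modulo each of the first $p\lceil\log_2n\rceil+1$ primes. The positive integer $\prod_{k\in D}|k^*-k|$ is at most $n^p$, so one of these primes does not divide it. The class of $k^*$ modulo that prime avoids $D$. Each round now has $((p+1)\log n)^{O(1)}$ options, and we explore all of them. The resulting search tree has $((p+1)\log n)^{O(p)}$ nodes. This is $(p+1)^{O(p)}n^{o(1)}$, since $(\log n)^p\le p^{2p}$ when $p\ge\sqrt{\log n}$, and $(\log n)^p=n^{o(1)}$ otherwise.

Finally, $H$ has $O(m+pn)$ edges. A round needs $O(p+1)$ graph searches to find and decompose the flow or to see that it exceeds $p$. It needs one incremental search each for the sets $W_j$ and for the levels, and at most $n$ calls to the advancement procedure.
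\end{proof}

\subsection{Counting and Finding Important Cuts}
The predicate in Theorem~\ref{thm:capacity} is arbitrary, so it can express rootedness in a network other than the one being searched. This lets us combine the theorem with Section~\ref{sec:excess}.

\begin{theorem}\label{thm:main}
Let $G$ be a network, $B$ a lattice-linear predicate, and $r\ge0$ an integer. Suppose we are given a max-flow with $q\le\min\{\lambda,m\}$ flow paths. There is a bound
\[
N=\binom{q+r}{r}(r+1)^{O(r)},
\]
with an absolute constant in the exponent, such that:
\begin{enumerate}
\item There are at most $N$ $B$-important cuts of excess at most $r$.
\item In deterministic $N n^{1+o(1)}(m+\tau_B)$ time, one can compute a collection of rooted cuts that satisfy $B$ and have excess at most $r$, which includes all the $B$-important ones.
\end{enumerate}
In particular, in this time one can find a cheapest rooted cut satisfying $B$, or decide that none has excess at most $r$.
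\end{theorem}
\begin{proof}
Let $B'$ be the conjunction of $B$ with being rooted in $G$. By Lemma~\ref{lem:rooted}, it is lattice-linear with advancement time $O(m+\tau_B)$. Put $p=2r+\min\{q,r\}\le3r$. For each of the at most $\binom{q+r}{r}$ sets $\Lambda$ of size $\min\{q,r\}$, apply Theorem~\ref{thm:capacity} to $(G_\Lambda,B',p)$. By \eqref{eq:shift}, all reported cuts have excess at most $r$ in $G$, and domination means the same in $G_\Lambda$ as in $G$.

Let $T$ be $B$-important with excess at most $r$. By Theorem~\ref{thm:excess} it is rooted in some $G_\Lambda$, where its capacity is at most $p$. The only cut that satisfies $B'$ and dominates $T$ is $T$ itself. So the deterministic variant reports $T$, which proves item~2.

Likewise, the randomized run on $G_\Lambda$ reports $T$ with probability at least $(11(p+1)^3)^{-2p}$. Each run reports at most $2p+1$ cuts. Summing the probabilities over all such $T$ shows that their number is at most
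\[
\binom{q+r}{r}(6r+1)\bigl(11(3r+1)^3\bigr)^{6r}.\qedhere
\]
\end{proof}

The dependence on $\lambda$ cannot be improved. We use disjoint copies of the standard binary tree example for important separators \cite{cygan}.

\begin{proposition}\label{prop:lower}
For $\lambda,r\ge1$, put $C=\frac{\lambda}{\lambda+2r}\binom{\lambda+2r}{r}\ge\lambda^r/r!$. There is a network with min-cut value $\lambda$ in which the always-true predicate has $C$ important cuts of excess $r$. On this network, any algorithm that decides the problem for $p=\lambda+r$ with error at most $1/3$, and accesses $B$ only by advancement, makes at least $C/3$ calls in expectation on some input.
\end{proposition}
\begin{proof}
Take $\lambda$ complete binary trees with $r$ levels each, directed toward their roots. Add an edge from each root to $t$, and two edges from $s$ to each leaf. All capacities are one.

If $T$ is rooted and $v\in T-t$, then a path from $s$ to $v$ contains an entry. The only path from this entry to $t$ passes through $v$ and its successor, so that successor is in $T$. Conversely, a cut that contains the successor of each of its vertices other than $t$ is rooted. Each tree vertex has two incoming edges and one outgoing edge, so a rooted cut has capacity $\lambda+|T-t|$.

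Thus the min-cut value is $\lambda$, and all rooted cuts are important for the always-true predicate. Those of excess $r$ correspond to $\lambda$-tuples of possibly empty binary trees with $r$ nodes in total. Their number is $C$, the coefficient of $z^r$ in the $\lambda$-th power of the Catalan generating function \cite{gkp}.

Next let $B_0(T)$ say that $|T-t|>r$. For each of these $C$ cuts $U$, let $B_U(T)$ say that $B_0(T)$ holds or $T=U$. Whenever one of these predicates fails on a cut, it fails on all smaller cuts. So it is lattice-linear, and its advancement procedure may always return $t$. The procedures for $B_0$ and $B_U$ then differ only on input $U$, while the correct answers differ. On $B_0$, the algorithm must therefore query each $U$ with probability at least $1/3$.
\end{proof}

\section{Applications of the Method}\label{sec:apps}
In the following problems rootedness comes for free, so it does not appear in their statements.

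\subsection{Edge Deletion and Uniformly Directed Cuts}
A cut $T$ is \emph{uniformly directed} if no edge leaves $T$. Such cuts are a running example in \cite{streit}.

\begin{corollary}
Let $B$ be lattice-linear. Within the time bound of Theorem~\ref{thm:main}, one can find each of the following, or decide that none has capacity at most $\lambda+r$:
\begin{enumerate}
\item a cheapest edge set after whose deletion the set of vertices reaching $t$ omits $s$ and satisfies $B$;
\item a cheapest uniformly directed cut satisfying $B$, provided that every vertex of $G$ reaches $t$.
\end{enumerate}
\end{corollary}
\begin{proof}
For item~1, conjoin $B$ with the predicate that every vertex of $T$ reaches $t$ in $G[T]$. A vertex that fails to do so is forbidden. The cuts satisfying this predicate are rooted, and they are exactly the sets omitting $s$ that an edge deletion can leave connected to $t$. The cheapest deletion that leaves exactly $T$ connected consists of the edges entering $T$.

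For item~2, conjoin $B$ with being uniformly directed. The tail of an edge leaving $T$ is forbidden. A uniformly directed cut is rooted, since a path from any of its vertices to $t$ cannot leave it.
\end{proof}

For instance, item~1 applies to Example~\ref{ex:service}, together with any implications and a set of vertices that must stay connected. One can thus disconnect $s$ at least cost while guaranteeing short and redundant routes to every vertex that remains connected. The numbers $\ell_v$ and $j_v$ affect only the polynomial factor.

\subsection{Secluded Subgraphs}
In a digraph $\Gamma$, let $\out(U)$ be the set of vertices outside $U$ with an in-neighbor in $U$.

\begin{theorem}\label{thm:secluded}
Let $\rho$ be a vertex of an $n$-vertex digraph $\Gamma$, and let $\mathcal{U}$ be a union-closed family of vertex sets. Suppose each $U\in\mathcal{U}$ contains $\rho$, and $\rho$ reaches all of $U$ in $\Gamma[U]$. Then
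\[
\{U\in\mathcal{U}\mid |\out(U)|\le k\}
\]
has at most $(k+1)^{O(k)}$ inclusion-maximal members. They can be listed in $(k+1)^{O(k)}n^{O(1)}$ time, provided that the union of all members of $\mathcal{U}$ inside a given set is computable in polynomial time.
\end{theorem}
\begin{proof}
Build a network with vertices $v$ and $v'$ for each $v\in V(\Gamma)$, an isolated source $s$, and sink $t=\rho$. Add an edge $(v,v')$ of capacity one for each $v$, and an edge $(w',v)$ of capacity $k+1$ for each edge $(v,w)$ of $\Gamma$. Here $\lambda=0$.

Let $B(T)$ say that $T\cap V(\Gamma)\in\mathcal{U}$. This is lattice-linear. When it fails, some vertex of $T\cap V(\Gamma)$ lies in no member of $\mathcal{U}$ inside that set, and any such vertex is forbidden.

For $U\in\mathcal{U}$, consider the cut
\[
T_U=U\cup\{w'\mid w\in U\cup\out(U)\}.
\]
The edges entering it are the $(w,w')$ with $w\in\out(U)$, so its capacity is $|\out(U)|$. It is rooted, because a path from $\rho$ through $U$ to $w$ reverses into a path from $w'$ to $t$ inside $T_U$.

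Conversely, let $T$ be a cut of capacity at most $k$, and put $U=T\cap V(\Gamma)$. For each $w\in\out(U)$, the heavy edges force $w'\in T$, so $(w,w')$ enters $T$. Hence $|\out(U)|\le k$.

Now let $U$ be a maximal member. Some $B$-important cut $T$ dominates $T_U$, and maximality gives $T\cap V(\Gamma)=U$. Apply Theorem~\ref{thm:main} with $r=k$. To list the maximal members, intersect each output cut with $V(\Gamma)$ and keep the maximal sets.
\end{proof}

Mallek, Schmidt, and Verma \cite{mallek} study the heaviest strongly connected induced subgraph with at most $k$ neighbors. When both in- and out-neighbors count, their algorithm takes $2^{2^{2^{O(k^2)}}}n^{O(1)}$ time. When only one kind counts, they leave fixed-parameter tractability open.

\begin{corollary}\label{cor:strong}
In a digraph with non-negative vertex weights, a heaviest strongly connected induced subgraph with at most $k$ out-neighbors can be found deterministically in $2^{O(k\log k)}n^{O(1)}$ time. The same holds when counting in-neighbors, or neighbors of both kinds.
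\end{corollary}
\begin{proof}
For each vertex $\rho$, let $\mathcal{U}$ be the family of strongly connected vertex sets containing $\rho$. It is union-closed. Its largest member inside a set $Z\ni\rho$ is the strong component of $\rho$ in $\Gamma[Z]$. Since weights are non-negative, some optimum is among the maximal members listed by Theorem~\ref{thm:secluded} for some $\rho$. For the other two versions, keep the family $\mathcal{U}$ and apply the theorem to the reverse of $\Gamma$, or to $\Gamma$ together with its reverse.
\end{proof}

\section{Conclusion}
On rooted cuts, the LLP method extends above the minimum. For every lattice-linear predicate, the number of important cuts depends only on the min-cut value and the excess, and an ordinary advancement procedure suffices to find them. For each fixed excess $r$, the largest possible number is $\Theta(\lambda^r)$. The remaining question is the dependence on $r$. We know of no network and predicate that exceed the binary tree example, and we leave open whether the number of $B$-important cuts of capacity at most $p$ is always $2^{O(p)}$.

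\begin{thebibliography}{99}
\bibitem{picard} J.-C. Picard and M.~Queyranne, ``On the structure of all minimum cuts in a network and applications,'' \emph{Mathematical Programming Study}, vol.~13, pp.~8--16, 1980.

\bibitem{streit} R.~Streit and V.~K. Garg, ``Constrained cuts, flows, and lattice-linearity,'' arXiv:2512.18141, 2025.

\bibitem{chase} C.~M. Chase and V.~K. Garg, ``Detection of global predicates: Techniques and their limitations,'' \emph{Distributed Computing}, vol.~11, no.~4, pp.~191--201, 1998.

\bibitem{garg} V.~K. Garg, ``Predicate detection to solve combinatorial optimization problems,'' in \emph{Proc. SPAA}, 2020, pp.~235--245.

\bibitem{marx} D.~Marx, ``Parameterized graph separation problems,'' \emph{Theoretical Computer Science}, vol.~351, no.~3, pp.~394--406, 2006.

\bibitem{mallek} N.~Mallek, J.~Schmidt, and S.~Verma, ``A parameterized study of secluded structures in directed graphs,'' arXiv:2502.06048, 2025.

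\bibitem{chen} J.~Chen, Y.~Liu, and S.~Lu, ``An improved parameterized algorithm for the minimum node multiway cut problem,'' \emph{Algorithmica}, vol.~55, no.~1, pp.~1--13, 2009.

\bibitem{cygan} M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh, \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{razgon1} I.~Razgon, ``Computing multiway cut within the given excess over the largest minimum isolating cut,'' arXiv:1011.6267, 2010.

\bibitem{razgon2} I.~Razgon, ``Large isolating cuts shrink the multiway cut,'' arXiv:1104.5361, 2011.

\bibitem{jansen} B.~M.~P. Jansen, J.~J.~H. de~Kroon, and M.~W{\l}odarczyk, ``Single-exponential FPT algorithms for enumerating secluded $\mathcal{F}$-free subgraphs and deleting to scattered graph classes,'' in \emph{Proc. ISAAC}, 2023.

\bibitem{kenig} B.~Kenig, ``Connectivity-preserving important separators: A framework for cut-uncut problems,'' arXiv:2511.15849, 2025.

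\bibitem{blazej} V.~Bla\v{z}ej, S.~Jana, J.~Olkowski, M.~S. Ramanujan, and P.~Strulo, ``Important cuts with logical constraints: A meta-theorem for Eulerian digraphs,'' arXiv:2611.19368, 2026.

\bibitem{kim} E.~J. Kim, S.~Kratsch, M.~Pilipczuk, and M.~Wahlstr\"om, ``Flow-augmentation I: Directed graphs,'' arXiv:2111.03450, 2021.

\bibitem{anand} A.~Anand, T.~Saranurak, and B.~Wang, ``Strong connectivity oracle for multiple failures via rooted flow-augmentation,'' arXiv:2611.10191, 2026.

\bibitem{cai} L.~Cai, S.~M. Chan, and S.~O. Chan, ``Random separation: A new method for solving fixed-cardinality optimization problems,'' in \emph{Proc. IWPEC}, 2006, pp.~239--250.

\bibitem{fks} M.~L. Fredman, J.~Koml\'os, and E.~Szemer\'edi, ``Storing a sparse table with $O(1)$ worst case access time,'' \emph{Journal of the ACM}, vol.~31, no.~3, pp.~538--544, 1984.

\bibitem{gkp} R.~L. Graham, D.~E. Knuth, and O.~Patashnik, \emph{Concrete Mathematics}, 2nd~ed. Addison-Wesley, 1994.
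\end{thebibliography}

\end{document}
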